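\documentclass[conference]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathds{1}_{[#1]}}
\newcommand{\Cadv}{C^{\mathrm{adv}}}
\newcommand{\CBE}{C^{\mathrm{BE}}}
\newcommand{\Pcol}{P_{\mathrm{col}}}

\begin{document}

\title{Database Matching Under Adversarial Column Deletions: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anonymized users can be re-identified by matching the rows of two correlated databases. Bakirtas and Erkip studied this problem when an adversary deletes a $\delta$ fraction of the columns, and stated that the matching capacity is a binary relative entropy determined by $\delta$ and the collision probability $\hat q$ of the entries. That statement cannot be proved in full, because it is false for every non-uniform entry distribution and every $\delta<1-\hat q$. In this work, the correct capacity is derived for all distributions and all budgets by a short, self-contained argument. Deletion detection is analyzed with one covariance identity, achievability with Markov's inequality, and the converse with one change of measure. The result contains the original achievability claim in full, and the original converse in every case where it is true.
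\end{abstract}

\section{Introduction}
\label{sec:introduction}
Removing names from user data does not make the data anonymous, since records can be linked to those of a correlated public database~\cite{narayanan}. Database matching asks when such linking is possible. In~\cite{cullina}, Cullina \emph{et al.} gave conditions for recovering the whole row correspondence. In~\cite{shirani}, Shirani \emph{et al.} allowed a vanishing fraction of errors and expressed their conditions through the database growth rate. Bakirtas and Erkip introduced random column deletions in~\cite{deletions}, and in~\cite{markov} they found the capacity under random column repetitions by identifying columns through their histograms.

In~\cite{source}, the same authors let an adversary choose the deleted columns; see also~\cite[Section V-A]{journal}. For entries drawn from $p$, with $\hat q\triangleq\sum_x p(x)^2$, \cite[Theorem 1]{source} states that the capacity under a deletion budget $\delta$ is
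\begin{align}
\CBE(\delta)\triangleq
\begin{cases}
D(\delta\|1-\hat q), & \delta\le 1-\hat q,\\
0, & \delta>1-\hat q.
\end{cases}
\label{eq:claimed}
\end{align}
The longest part of their proof shows that the column histograms are distinct. It combines Stirling's approximation, the method of types and Pinsker's inequality, and splits a sum over types at a tuned radius. The proof of the one-symbol version for Markov rows in~\cite{markov} uses the same tools. The row analysis then quotes upper and lower estimates for binomial tails.

Our aim is a simpler proof, but the statement must first be repaired. The converse in~\cite{source} multiplies the probabilities of events that are only conditionally independent, and \eqref{eq:claimed} turns out to be the capacity exactly when $p$ is uniform or $\delta\ge1-\hat q$. We prove a formula valid for all $p$ and $\delta$, using none of the tools listed above. The only limit theorems needed are the weak law of large numbers and the central limit theorem for a binomial variable.

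The ingredients have the following origins. Detecting deletions before matching rows, and the role of the Hamming distance, come from~\cite{source}. Counting a single symbol comes from~\cite{markov} and~\cite[Algorithm 6]{journal}. Our covariance identity is a form of de Moivre's identity~\cite{diaconis}, and we bound it as one bounds the total influence of a monotone Boolean function~\cite{odonnell}. The corrected formula is the known exponent of the probability of a distortion ball around a random string~\cite{luczak,yang,dembo}. This exponent and the tilted channel used below appear in~\cite[Theorem 1, Proposition 2]{dembo}, where the proof uses the G\"artner--Ellis theorem. Our converse combines a transposition of two rows, familiar from~\cite{cullina}, with the covering argument of rate-distortion theory~\cite[Section 10.5]{cover}. We prove directly everything we need from these works. Our contributions are the correction and the shorter analysis.

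Section~\ref{sec:formulation} fixes the model. Section~\ref{sec:main} gives the capacity, compares it with \eqref{eq:claimed} and proves achievability. Section~\ref{sec:converse} contains the converse, and Section~\ref{sec:conclusion} concludes.

\noindent{\em Notation:} We write $[n]=\{1,\dots,n\}$ and $x^n=(x_1,\dots,x_n)$. The Hamming distance is $d_H$, entropy is $H$, and $D(a\|b)$ is the relative entropy between Bernoulli laws of means $a$ and $b$. Logarithms are binary, $\log 0=-\infty$ and $0^0=1$. Equation numbers of~\cite{source} refer to its arXiv version.

\section{Problem Formulation}
\label{sec:formulation}
We recall the model of~\cite{source}. Fix a budget $\delta\in[0,1]$ and a distribution $p$ with finite support $\mathfrak X=\{1,\dots,|\mathfrak X|\}$, and let $X\sim p$. We assume $|\mathfrak X|\ge2$, since otherwise all rows coincide and the capacity is zero.

\begin{defn}{\textbf{(Unlabeled Database)}}
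The \emph{unlabeled database} $\mathbf D^{(1)}$ has $m=m_n$ rows and $n$ columns. Its entries are independent with law $p$.
\end{defn}

\begin{defn}{\textbf{(Column Deleted Labeled Database)}}
A \emph{deletion pattern} is a set $I\subseteq[n]$ of size $\lfloor n\delta\rfloor$. Let $\Theta$ be a uniform permutation of $[m]$, independent of $\mathbf D^{(1)}$. The matrix $\mathbf D^{(2)}_I$ is formed from $\mathbf D^{(1)}$ by removing the columns in $I$, without marking their positions, and moving each row $i$ to position $\Theta(i)$.
\end{defn}

\begin{defn}{\textbf{(Successful Matching Scheme)}}
A \emph{matching scheme} produces an estimate $\hat\Theta_I=\phi_n(\mathbf D^{(1)},\mathbf D^{(2)}_I)$ of $\Theta$ without being told $I$. Let $J$ be uniform on $[m]$ and independent of $(\mathbf D^{(1)},\Theta)$. The scheme is \emph{successful} if
\begin{align}
P_e\triangleq\Pr\big(\exists I:\ \hat\Theta_I(J)\ne\Theta(J)\big)\to0
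\quad\text{as }n\to\infty.
\label{eq:criterion}
\end{align}
\end{defn}

This is the worst-case criterion used in both halves of the proof in~\cite[Eqs. (8)--(10), (21)]{source}, although \cite[Eq. (2)]{source} is printed with $\forall I$ in place of $\exists I$. Appendix~\ref{app:readings} shows that with the printed quantifier, or with an adversary who does not know $J$, formula \eqref{eq:claimed} would fail even for uniform $p$.

\begin{defn}{\textbf{(Adversarial Matching Capacity)}}
A \emph{database growth rate} $R>0$ is \emph{achievable} if a successful scheme exists when $\frac1n\log m_n\to R$. The \emph{adversarial matching capacity} $\Cadv(\delta)$ is the supremum of these rates, or zero if there are none.
\end{defn}

\section{Main Result and Achievability}
\label{sec:main}
For $0\le s\le1$, define
\begin{align}
z_s(x)&\triangleq\sum_{y}p(y)\,s^{\ind{y\ne x}}=p(x)+s\,(1-p(x)),\\
F(s)&\triangleq\E\left[\log\frac{s^\delta}{z_s(X)}\right].
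\label{eq:F}
\end{align}

\begin{thm}{\textbf{(Adversarial Matching Capacity)}}\label{thm:main}
For every distribution $p$ and every budget $\delta\in[0,1]$,
\begin{align}
\Cadv(\delta)=\max_{0\le s\le1}F(s).
\end{align}
\end{thm}

Replacing $z_s(X)$ in \eqref{eq:F} by its mean turns this maximum into \eqref{eq:claimed}. Jensen's inequality therefore decides when the two formulas agree.

\begin{cor}{\textbf{(Range of Validity of the Original Formula)}}\label{cor:comparison}
We always have $\Cadv(\delta)\ge\CBE(\delta)$. Equality holds if and only if $p$ is uniform or $\delta\ge1-\hat q$.
\end{cor}
\begin{proof}
The calculation is in Appendix~\ref{app:comparison}.
\end{proof}

The discrepancy is already visible at $\delta=0$, where the adversary can do nothing and the quantifier in \eqref{eq:criterion} is immaterial. Theorem~\ref{thm:main} gives $F(0)=H(X)$, in agreement with the random-deletion capacity $(1-\delta)H(X)$ of~\cite[Corollary 1]{markov}. Formula \eqref{eq:claimed} gives $-\log\hat q$. For $p=(\frac12,\frac14,\frac14)$, these values are $1.5$ and $\log\frac83\approx1.415$.

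We prove achievability in two steps, treating the columns in Section~\ref{subsec:detection} and the rows in Section~\ref{subsec:matching}.

\subsection{Count-Based Deletion Detection}
\label{subsec:detection}
The \emph{count} of a column is the number of its entries equal to $1$. Shuffling rows preserves counts. Hence, if the counts of $\mathbf D^{(1)}$ are distinct, then for every $I$ the deleted columns are exactly those whose counts are missing from $\mathbf D^{(2)}_I$.

\begin{lem}{\textbf{(Uniqueness of the Counts)}}\label{lem:counts}
Let $a=p(1)$ and $v=a(1-a)$. The probability $\mu_n$ that some two columns of $\mathbf D^{(1)}$ have equal counts is at most $n^2/\sqrt{mv}$. In particular, $\mu_n\to0$ at every positive growth rate.
\end{lem}
\begin{proof}
Let $\xi_0,\dots,\xi_m$ be independent Bernoulli$(a)$ variables, $B=\xi_1+\dots+\xi_m$ and $S=\xi_0+B$. Fix an integer $k$. Given $B$, the indicator $\ind{S>k}$ equals $\xi_0$ if $B=k$ and is constant otherwise. Thus
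$\E[(\xi_0-a)\ind{S>k}]=v\Pr(B=k)$.
By symmetry, every $\xi_i$ gives the same expectation. Summing over $i$ and applying the Cauchy--Schwarz inequality,
\begin{align}
(m+1)v\Pr(B=k)&=\E\big[(S-\E S)\ind{S>k}\big]\notag\\
&\le\sqrt{(m+1)v}.
\label{eq:atom}
\end{align}
The counts are independent copies of $B$, so each of the fewer than $n^2$ pairs is tied with probability at most $1/\sqrt{mv}$.
\end{proof}

\begin{rem}
Although we do not need it, \eqref{eq:atom} also yields the full histogram bound of~\cite[Lemma 1]{source}. Fix a histogram, and reveal the frequencies in a random column one symbol at a time, leaving the histogram's most frequent symbol for last. As long as they agree with the histogram, each of the first $|\mathfrak X|-1$ frequencies is conditionally binomial, with at least $m/|\mathfrak X|$ trials and with success and failure probabilities at least $\min_xp(x)$. So all histograms have probability $O(m^{-(|\mathfrak X|-1)/2})$, uniformly, and a tie among $n$ columns has vanishing probability when $m=\omega(n^{4/(|\mathfrak X|-1)})$.
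\end{rem}

\subsection{Row Matching Scheme and Achievability}
\label{subsec:matching}
Call a row of $\mathbf D^{(1)}$ \emph{confusable} if another row lies within Hamming distance $n\delta$ of it. Equivalently, some deletion pattern makes it equal to another row. Let $\Pcol$ be the probability that row $J$ is confusable, and put
\begin{align}
\beta(x^n)&\triangleq\sum_{y^n:\,d_H(x^n,y^n)\le n\delta}p^n(y^n),\\
\psi(t)&\triangleq1-(1-t)^{m-1}.
\end{align}
Given that row $J$ equals $x^n$, the other rows fall within distance $n\delta$ of it independently, each with probability $\beta(x^n)$. Hence, with $X^n\sim p^n$,
\begin{align}
\Pcol=\E\big[\psi(\beta(X^n))\big].
\label{eq:pcol}
\end{align}

\begin{proof}[Proof of Achievability of Theorem~\ref{thm:main}]
Suppose $0<R<F(s)$ for some $s\in[0,1]$; in particular $s^\delta>0$. Use the following scheme.
\begin{enumerate}
\item Drop the columns of $\mathbf D^{(1)}$ whose counts do not occur in $\mathbf D^{(2)}_I$.
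\item Sort the rows of both matrices lexicographically, breaking ties by index, and match them in that order.
\end{enumerate}
If the counts are distinct, then for every $I$ the first step leaves two matrices with the same multiset of rows, and the second step matches each row to an identical row. For a row that is not confusable, this match is the correct one. Thus $P_e\le\mu_n+\Pcol$.

Since $s^{n\delta}\le s^d$ whenever $0\le d\le n\delta$, we have the Markov bound
\begin{align}
s^{n\delta}\beta(x^n)\le\sum_{y^n}p^n(y^n)\,s^{d_H(x^n,y^n)}=\prod_{j=1}^nz_s(x_j).
\end{align}
Consequently,
\begin{align}
\frac1n\log\big(m\beta(X^n)\big)\le\frac{\log m}{n}-\frac1n\sum_{j=1}^n\log\frac{s^\delta}{z_s(X_j)}.
\end{align}
By the weak law, the right side tends in probability to $R-F(s)<0$. So $m\beta(X^n)\to0$ in probability. As $\psi(t)\le\min\{1,mt\}$, \eqref{eq:pcol} gives $\Pcol\to0$, and Lemma~\ref{lem:counts} gives $P_e\to0$.
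\end{proof}

\section{Converse}
\label{sec:converse}
We first show that every scheme fails on a confusable row at least half of the time. We then bound \eqref{eq:pcol} from below.

\begin{proof}[Proof of Converse of Theorem~\ref{thm:main}]
Let $R>\max_sF(s)$ and consider any scheme. Condition on values of $\mathbf D^{(1)}$ and $J$ for which row $J$ is confusable, and fix a pattern $I$ making it equal to a row $i\ne J$. Exchanging the values $\Theta(J)$ and $\Theta(i)$ leaves $\mathbf D^{(2)}_I$, and hence $\hat\Theta_I$, unchanged. This exchange groups the equally likely permutations into pairs, and $\hat\Theta_I(J)$ is correct for at most one member of each pair. Therefore
\begin{align}
P_e\ge\tfrac12\Pcol.
\label{eq:swap}
\end{align}

Let $Y$ be the output, on input $X$, of the channel
\begin{align}
W(y|x)\triangleq\frac{p(y)\,s^{\ind{y\ne x}}}{z_s(x)}.
\end{align}
The probability
\begin{align}
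\Delta(s)\triangleq\Pr(Y\ne X)=1-\sum_x\frac{p(x)^2}{z_s(x)}
\end{align}
is continuous in $s$, with $\Delta(0)=0$ and $\Delta(1)=1-\hat q$. Choose $s$ with $\Delta(s)=\delta$ if $\delta<1-\hat q$, and $s=1$ otherwise. Either way $\Delta(s)\le\delta$ and $s^{\Delta(s)}=s^\delta$, so
\begin{align}
\E\left[\log\frac{W(Y|X)}{p(Y)}\right]=\E\left[\log\frac{s^{\Delta(s)}}{z_s(X)}\right]=F(s).
\label{eq:mean}
\end{align}

Fix $r$ with $F(s)<r<R$ and $r>0$. Let $(X^n,Y^n)$ consist of $n$ independent copies of $(X,Y)$, and let $A$ be the event that both
\begin{align}
d_H(X^n,Y^n)&\le n\delta,\label{eq:close}\\
W^n(Y^n|X^n)&\le2^{nr}p^n(Y^n).\label{eq:ratio}
\end{align}
The distance in \eqref{eq:close} is Binomial$(n,\Delta(s))$, so \eqref{eq:close} has probability at least $\frac12-o(1)$ by the central limit theorem (and probability $1$ if $\Delta(s)=0$). By \eqref{eq:mean} and the weak law, \eqref{eq:ratio} has probability $1-o(1)$. Hence $\Pr(A)\ge\frac12-o(1)$.

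Put $g(x^n)=\Pr(A\mid X^n=x^n)$. Summing \eqref{eq:ratio} over the $y^n$ that satisfy both conditions gives $\beta(x^n)\ge2^{-nr}g(x^n)$. For $m\ge2$, the function $\psi$ is increasing and concave on $[0,1]$ with $\psi(0)=0$, so $\psi(\beta(x^n))\ge g(x^n)\,\psi(2^{-nr})$. By \eqref{eq:pcol},
\begin{align}
\Pcol&\ge\Pr(A)\,\psi(2^{-nr})\notag\\
&\ge\Pr(A)\big(1-e^{-(m-1)2^{-nr}}\big).
\end{align}
The last factor tends to $1$ because $r<R$. With \eqref{eq:swap}, we obtain $\liminf_nP_e\ge\frac14$, so $R$ is not achievable.
\end{proof}

\begin{rem}
The step from Eq.~(22) to Eq.~(23) in~\cite{source} replaces $\E[\psi(\beta(X^n))]$ by $\psi(\E[\beta(X^n)])$. For uniform $p$ this is valid, since $\beta$ is constant. In general, concavity makes the second quantity an upper bound on the first, whereas a converse needs a lower bound.
\end{rem}

\section{Conclusion}
\label{sec:conclusion}
We have determined the matching capacity under adversarial column deletions for every finitely supported entry distribution and every budget. Counting one symbol per column and sorting the rows achieves it. A single covariance identity replaces the analysis of histograms by types, and both bounds on the capacity follow from \eqref{eq:pcol}. The formula of~\cite{source} is always a lower bound on the capacity. It is exact for uniform entries and for $\delta\ge1-\hat q$. In all other cases, adversarial deletions provide strictly less privacy than that formula indicates.

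\appendix
\subsection{Proof of Corollary~\ref{cor:comparison}}
\label{app:comparison}
Note that $\E[p(X)]=\hat q$. Suppose first that $\delta\ge1-\hat q$, so that $F(0)=-\infty$. For $s>0$, the weighted arithmetic--geometric mean inequality gives $z_s(x)\ge s^{1-p(x)}$. Hence
\begin{align}
F(s)\le\big(\delta-(1-\hat q)\big)\log s\le0=F(1),
\end{align}
and $\Cadv(\delta)=0=\CBE(\delta)$.

Now suppose that $\delta<1-\hat q$, and let
\begin{align}
G(s)\triangleq\log\frac{s^\delta}{\E[z_s(X)]}=\log\frac{s^\delta}{\hat q+s(1-\hat q)}.
\end{align}
On $(0,1)$, the derivative of $G$ has the sign of $\delta\hat q-s(1-\delta)(1-\hat q)$. So $G$ is largest at
\begin{align}
s_0=\frac{\delta\hat q}{(1-\delta)(1-\hat q)}\in[0,1).
\end{align}
Since $\hat q+s_0(1-\hat q)=\hat q/(1-\delta)$, substitution gives $G(s_0)=D(\delta\|1-\hat q)$.

If $p$ is uniform, then $F=G$ and the two formulas agree. Otherwise $z_{s_0}(X)=s_0+(1-s_0)p(X)$ is not constant, and the strict form of Jensen's inequality gives
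$\Cadv(\delta)\ge F(s_0)>G(s_0)=\CBE(\delta)$.\qed

\subsection{Other Readings of the Error Criterion}
\label{app:readings}
This appendix justifies the reading \eqref{eq:criterion} and is not used in the proofs above. Suppose the adversary chooses $I$ from $\mathbf D^{(1)}$ alone, without knowing $J$. We show that our scheme then succeeds whenever $0<R<(1-\delta)H(X)$.

Let $N_I$ be the number of rows that equal another row once the columns in $I$ are removed. For fixed $I$, the retained columns form a database of growth rate $R/(1-\delta)<H(X)$. The bound on $\Pcol$ in Section~\ref{subsec:matching}, with zero budget and $s=0$, gives $\E N_I=o(m)$. This mean does not depend on $I$.

McDiarmid's inequality~\cite{mcdiarmid} states that if a function of $m$ independent variables changes by at most $c$ when one variable is changed, then it exceeds its mean by $t>0$ or more with probability at most $e^{-2t^2/(mc^2)}$. Changing one row changes $N_I$ by at most $2$. So, for every $\epsilon>0$,
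\begin{align}
\Pr\big(\exists I:\ N_I\ge\E N_I+\epsilon m\big)\le2^ne^{-\epsilon^2m/2}\to0.
\end{align}
The error probability against any such adversary is therefore at most $\mu_n+\E[\max_IN_I]/m\to0$.

The event printed in~\cite[Eq. (2)]{source}, that row $J$ is mismatched under all patterns, is contained in the error event for any one such adversary. The same rates are thus achievable under that reading too. Under either reading, the capacity at $\delta=1-\hat q$ is at least $\hat qH(X)>0$, so \eqref{eq:claimed} fails for every $p$.

\end{document}
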